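# Regret in Online Monotone Games from One Midpoint per Round

Claude

*Autonomous unpublished manuscript*

## Abstract

In an online monotone game, players face a changing sequence of monotone maps, and their joint regret is a sum of path integrals. Gemp and Mahadevan (2017) showed that mirror descent makes this regret sublinear by reducing the question to the theory of follow-the-regularized-leader. We prove their theorem directly from the definitions, with the same constant, for any norm and any strongly convex regularizer. The proof exchanges two sums and compares each prediction with one midpoint. We also give short proofs of two companion results: the bound on the gap between one-step and two-step regret, and the strict containment of online convex optimization in online monotone optimization.

## 1 Introduction

A game is *monotone* when the players' subgradients, stacked into one vector, form a monotone map. Such a map need not be a gradient, so there may be no common loss by which to judge the players. Gemp and Mahadevan (2017), hereafter GM, judge them by integrating the map along line segments. They call the negative of this integral *auto*-welfare. Their main result (Section 3.2 and Theorem 5 of their paper) bounds the resulting regret of mirror descent, even when an adversary picks a new game each round.

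GM linearize the integrals and then quote a regret bound for follow-the-regularized-leader (FTRL). The usual proofs of that bound use an induction and a stability estimate, or a convex conjugate, or a potential function and a growth lemma.

Here we follow the polygon that visits the predictions in order and ends at the comparator. The linearized regret is a sum over the edges of this polygon. Each edge is bounded by noting that the algorithm preferred the edge's starting point to its midpoint. Our contributions are

- a proof of the regret theorem in two displayed formulas, with no outside results,
- a bound on the gap between GM's two regrets that avoids Stokes' theorem and has the best possible constant,
- and a monotone game with non-convex loss that can be checked without a Jacobian or a Hessian.

## 2 Technical Background

Let $\mathcal X\subseteq\mathbb R^n$ be convex. Fix a norm $\|\cdot\|$ with dual $\|\cdot\|_*$, so that $|\langle z,x\rangle|\le\|z\|_*\|x\|$. A function $R:\mathcal X\to\mathbb R$ is *$(1/\eta)$-strongly convex* if, for all $x,y\in\mathcal X$ and $\lambda\in[0,1]$,

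$$R\big((1-\lambda)x+\lambda y\big)\le(1-\lambda)R(x)+\lambda R(y)-\frac{\lambda(1-\lambda)}{2\eta}\|y-x\|^2. \tag{1}$$

The main proof uses only $\lambda=\frac12$. Appendix A.1 covers the alternative definition by subgradients.

Let $F$ assign a nonempty set $F(x)\subseteq\mathbb R^n$ to each $x\in\mathcal X$. It is *monotone* if $\langle z-z',x-x'\rangle\ge0$ whenever $z\in F(x)$ and $z'\in F(x')$. Its *path integral* along the segment from $a$ to $b$ is

$$\int_a^bF=\int_0^1\varphi(s)\,ds,\qquad \varphi(s)=\langle w_s,b-a\rangle,\quad w_s\in F\big(a+s(b-a)\big). \tag{2}$$

For two points of the segment, monotonicity reads $(s'-s)(\varphi(s')-\varphi(s))\ge0$. Thus $\varphi$ is nondecreasing, and hence integrable, however the $w_s$ are chosen. For the same reason, changing the choice cannot change $\varphi$ at an interior point of continuity, so the integral does not depend on the choice.

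## 3 Online Monotone Games & Their Regret

### 3.1 Online Monotone Optimization

In round $t$ of online monotone optimization (OMO), the learner predicts $x_t\in\mathcal X$. It then receives a monotone map $F_t$, a reference point $o_t\in\mathcal X$ and a reference value $f_{o_t}$, and it pays $f_{o_t}+\int_{o_t}^{x_t}F_t$. The *one-step* and *two-step* regrets against $u\in\mathcal X$ are

$$\mathrm{regret}_1(u)=\sum_{t=1}^T\int_u^{x_t}F_t,\qquad \mathrm{regret}_2(u)=\sum_{t=1}^T\Big(\int_{o_t}^{x_t}F_t-\int_{o_t}^{u}F_t\Big).$$

GM adopt the first as their definition and evaluate it at the best fixed strategy in hindsight. Our bounds hold for every $u$. Their algorithm is the following.

> **Algorithm 1** Online Monotone Mirror Descent (OMoMD)
>
> Set $\theta_1=0$. For $t=1,\dots,T$:
> 1. Predict $x_t=\arg\max_{x\in\mathcal X}\big(\langle\theta_t,x\rangle-R(x)\big)$.
> 2. Observe any $z_t\in F_t(x_t)$ and set $\theta_{t+1}=\theta_t-z_t$.

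As in GM, the maximum is assumed to be attained. The learning rate is carried by $R$, as it is in GM's proof. Their printed pseudocode has a second factor of $\eta$, which we discuss in Appendix A.1.

**Theorem 1** (GM, Theorem 5). *If $R$ is $(1/\eta)$-strongly convex and every $F_t$ is monotone, then OMoMD satisfies, for all $u\in\mathcal X$,*

$$\mathrm{regret}_1(u)\le R(u)-\min_{\mathcal X}R+\eta\sum_{t=1}^T\|z_t\|_*^2 .$$

*In particular, if the values of $F_t$ have dual norm at most $L_t$, the last term is at most $\eta\sum_tL_t^2$.*

### 3.2 Derivation of the Regret Bound

*Proof.* The algorithm produces $x_1,\dots,x_T$. Append $x_{T+1}:=u$ and let $d_t=x_{t+1}-x_t$. In round $t$, the maximizer $x_t$ scored at least as well as the midpoint $x_t+\frac12d_t\in\mathcal X$. Together with (1), this gives

$$\langle\theta_t,d_t\rangle\;\le\;2\Big(R\big(x_t+\tfrac12d_t\big)-R(x_t)\Big)\;\le\;R(x_{t+1})-R(x_t)-\frac{\|d_t\|^2}{4\eta}. \tag{3}$$

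Therefore

$$
\begin{aligned}
\sum_{t=1}^T\int_u^{x_t}F_t
&\le\sum_{t=1}^T\langle z_t,x_t-u\rangle\\
&=\sum_{t=1}^T\langle\theta_t-z_t,d_t\rangle\\
&\le R(u)-R(x_1)+\sum_{t=1}^T\Big(\|z_t\|_*\|d_t\|-\frac{\|d_t\|^2}{4\eta}\Big)\\
&\le R(u)-R(x_1)+\eta\sum_{t=1}^T\|z_t\|_*^2 .
\end{aligned}\tag{4}
$$

The first line bounds the nondecreasing integrand in (2) by its final value, choosing $w_1=z_t$. The second holds because both sums equal $-\sum_{i\le j}\langle z_i,d_j\rangle$. The third sums (3), and the fourth is $ab\le\eta a^2+b^2/(4\eta)$. Finally, $R(x_1)=\min_{\mathcal X}R$ because $\theta_1=0$. $\square$

### 3.3 Summary

Each hypothesis enters at one place. The prediction rule gives the first inequality in (3), strong convexity gives the second, and monotonicity gives the first line of (4). The lengths $\|d_t\|$ are never estimated. For this reason the last edge can run straight to $u$, however far away it is, and the comparator needs no separate treatment.

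## 4 Online Learning Background and Related Work

Theorem 1 first appeared in Gemp and Mahadevan (2016). The linearization in the first line of (4) is their step, which they credit to Romano et al. (1993). For constant maps the theorem is the classical FTRL bound for linear losses, so any proof has to establish that bound. We know three main routes to it.

GM rely on Shalev-Shwartz (2011, Theorem 2.11). That argument proves the be-the-leader inequality by induction. It then applies a quadratic growth lemma at two consecutive minimizers to show that the predictions move slowly.

The dual route (Nesterov 2009; Kwon and Mertikopoulos 2017) tracks the conjugate of $R$ and needs the fact that this conjugate is smooth. Meng and Liu (2021) treat OMO itself using conjugates and generalized Bregman divergences.

The shortest route we know, and the closest to ours, is the strong FTRL lemma of McMahan (2017), which Orabona (2019, Chapter 7) states as an equality. Weibel et al. (2026) recast it as a potential argument. It telescopes the optimal values of the regularized objectives and bounds each increment through first-order optimality. It then compares $u$ with the minimizer for round $T+1$.

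| Task | Strong FTRL route | Section 3.2 |
|---|---|---|
| Split the regret into rounds | Telescope the optimal values | Exchange two sums |
| Bound one round | Optimality condition and growth lemma | Compare with one midpoint |
| Reach the comparator | Use the minimizer for round $T+1$ | No separate step |

Table 1: The closest earlier proof and ours. Both linearize first and complete a square last.

Our proof is best viewed as a pruning of this already short argument, and for $t<T$ the two bound the same quantity. The savings are the potential, the extra minimizer and the growth lemma. The last saving disappears if strong convexity is defined by subgradients, since the lemma is then immediate. The earlier frameworks also handle time-varying regularizers, which Theorem 1 does not require.

Neither of our devices is new in itself. Huang et al. (2017, Proposition 3.1) use summation by parts to rewrite the regret of unregularized follow-the-leader. Comparing a minimizer with a midpoint is standard in the study of uniform convexity. Our observation is that, once the path ends at $u$, these two steps give the whole theorem with exactly its stated constant.

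## 5 Applications

We now recover GM's explicit rate, their guarantee for two-step regret, and their separation of OMO from online convex optimization (OCO).

### 5.1 Online Monotone Descent

Take the Euclidean norm and $R(x)=\|x\|_2^2/(2\eta)$, and let $\mathcal X$ be closed. Then $x_t$ is the projection of $\eta\theta_t$ onto $\mathcal X$. For $\mathcal X=\mathbb R^n$ this is GM's online monotone descent, $x_{t+1}=x_t-\eta z_t$ with $x_1=0$.

Suppose that $\|u\|_2\le B$ and $\frac1T\sum_tL_t^2\le L^2$, and set $\eta=B/(L\sqrt{2T})$. Theorem 1 gives

$$\mathrm{regret}_1(u)\le\frac{B^2}{2\eta}+\eta TL^2=BL\sqrt{2T}. \tag{5}$$

### 5.2 Two-Step Regret

Write $C(a,b,c)=\int_a^bF+\int_b^cF+\int_c^aF$ for the integral around a triangle. Round $t$ contributes $C(u,x_t,o_t)$, with $F=F_t$, to $\mathrm{regret}_1-\mathrm{regret}_2$.

GM bound $|C|$ by $2\sqrt{2(\beta^2+L\gamma)}$ times the area, where $L$, $\beta$ and $\gamma$ bound $F$, its Jacobian and its second derivatives. They use Stokes' theorem, three lemmas on norms and a curl estimate. A Jacobian of spectral norm at most $\beta$ makes $F$ $\beta$-Lipschitz on $\mathcal X$, and this is all that is needed (see Appendix A.2).

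**Theorem 2.** *If $F$ is single-valued and $\|F(x)-F(y)\|_2\le\beta\|x-y\|_2$ on $\mathcal X$, then $|C(a,b,c)|\le2\beta\cdot\mathrm{Area}(a,b,c)$ for all $a,b,c\in\mathcal X$. The constant is best possible, even for monotone $F$.*

In the setting of (5), let $\mathcal X$ be the ball of radius $B$ and let each $F_t$ be $\beta$-Lipschitz. Take $o_1=x_1$ and $o_t=x_{t-1}$ for $t\ge2$. Euclidean projection onto a closed convex set does not increase distances, so $\|x_t-x_{t-1}\|_2\le\eta L_{t-1}$. The triangle of round $t\ge2$ thus has area at most $\eta BL_{t-1}$, and that of round 1 has area zero. Since $\sum_tL_t\le TL$,

$$|\mathrm{regret}_1(u)-\mathrm{regret}_2(u)|\le2\beta\eta BTL=\beta B^2\sqrt{2T}.$$

Both average regrets are therefore at most $O(T^{-1/2})$.

### 5.3 A Monotone Game with Non-Convex Loss

Let two players choose $r,c\in[0,1]$ and pay $r^3-3rc^2$ and $3rc^2$, respectively. In the complex coordinate $p=r+ic$, the map of this game is $F(p)=3p^2$. This gives a short proof that Theorem 1 reaches beyond convex losses (see Appendix A.3).

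**Theorem 3** (GM, Theorem 1). *Every convex loss with a subgradient at each point of $\mathcal X$ is the OMO loss of its subdifferential. The map $F(p)=3p^2$ is monotone on $[0,1]^2$, but its OMO loss with reference point $0$ is not even quasi-convex. Hence OCO is strictly contained in OMO.*

## 6 Conclusion & Future Work

The no-regret theorem for online monotone games follows from an exchange of sums and one midpoint comparison per round. Its two companion results need no derivative estimates. We have treated a fixed comparator only. A natural next step is to see how much of this simplicity survives for dynamic regret, where the polygon has no single endpoint.

# A Appendix

## A.1 Conventions and Constants in Theorem 1

**The constant.** Comparing $x_t$ with $x_t+\lambda d_t$, for $0<\lambda<1$, changes the last term of (3) to $(1-\lambda)\|d_t\|^2/(2\eta)$. The coefficient of $\sum_t\|z_t\|_*^2$ in (4) then becomes $\eta/(2(1-\lambda))$. Letting $\lambda\to0$ gives the known sharper coefficient $\eta/2$.

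**The definition of strong convexity.** Some authors instead require

$$R(y)\ge R(x)+\langle g,y-x\rangle+\frac{\|y-x\|^2}{2\eta}$$

for every subgradient $g$ of $R$ at $x$ relative to $\mathcal X$. The prediction rule says exactly that $\theta_t$ is such a subgradient at $x_t$. The outer inequality of (3) is then immediate, and (4) is unchanged.

**The learning rate.** GM's pseudocode uses the update $\theta_{t+1}=\theta_t-\eta z_t$. With the $1$-strongly convex regularizer $\eta R$, this gives the same predictions as Algorithm 1, which is the algorithm their proof analyzes.

Pairing that update with $R$ itself counts $\eta$ twice, and the stated bound can then fail. For example, take $\mathcal X=[0,1]$, $\eta=\frac1{10}$, $R(x)=5x^2$, $F_t\equiv-1$ and $T=20$. The predictions are $x_t=(t-1)/100$, so $\mathrm{regret}_1(1)=18.1$, while the bound is $7$. The correct bound for that pairing is Theorem 1 with $R/\eta$ and $\eta^2$ in place of $R$ and $\eta$.

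## A.2 Theorem 2: Triangle Bound

For continuously differentiable $F$, the constant $2\beta$ can also be read off from Stokes' theorem. The following argument needs no derivatives.

*Proof.* Let $M_{pq}=\int_0^1F(p+s(q-p))\,ds$ be the mean of $F$ on an edge, so that $M_{pq}=M_{qp}$. The three edge vectors sum to zero, and hence

$$C(a,b,c)=\langle M_{ba}-M_{bc},\,b-a\rangle+\langle M_{ca}-M_{cb},\,a-c\rangle.$$

The points with parameter $s$ on the two edges leaving $b$ are at distance $s\|a-c\|_2$. Thus $\|M_{ba}-M_{bc}\|_2\le\frac\beta2\|a-c\|_2$. Likewise $\|M_{ca}-M_{cb}\|_2\le\frac\beta2\|a-b\|_2$, and so

$$|C(a,b,c)|\le\beta\,\|a-b\|_2\,\|a-c\|_2. \tag{6}$$

Relabel the vertices so that $bc$ is a longest side, which leaves $|C|$ unchanged. The foot $h$ of the altitude from $a$ then lies on that side. We have $C(a,b,c)=C(h,a,b)+C(h,c,a)$, because the two integrals along the altitude cancel. Applying (6) to each term gives

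$$|C(a,b,c)|\le\beta\,\|h-a\|_2\big(\|h-b\|_2+\|h-c\|_2\big)=2\beta\cdot\mathrm{Area}(a,b,c).$$

For sharpness, take the monotone map $F(x_1,x_2)=\beta(-x_2,x_1)$. Its integral around the triangle $(0,0),(1,0),(0,1)$ is $\beta$, and the area is $\frac12$. $\square$

## A.3 Theorem 3: OCO ⊊ OMO

The inclusion is the classical fundamental theorem of calculus for convex functions. The example draws on the idea behind the Noshiro–Warschawski theorem: a holomorphic map on a convex domain is monotone when its derivative has nonnegative real part (see László 2013). We verify both parts directly.

*Proof.* **Inclusion.** Adding two subgradient inequalities shows that $\partial f$ is monotone. Let $\varphi$ be as in (2) with $F=\partial f$, and let $p_k=a+\frac kN(b-a)$. The subgradient inequalities give

$$\tfrac1N\,\varphi\big(\tfrac kN\big)\le f(p_{k+1})-f(p_k)\le\tfrac1N\,\varphi\big(\tfrac{k+1}N\big).$$

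Summing over $0\le k<N$ and letting $N\to\infty$ yields $\int_a^b\partial f=f(b)-f(a)$. The OMO loss with reference point $o$ and reference value $f(o)$ is therefore $f$.

**Strictness.** Identify $\mathbb R^2$ with $\mathbb C$, so that $\langle p,q\rangle=\operatorname{Re}(p\bar q)$. On $[0,1]^2$,

$$\langle3p^2-3q^2,\,p-q\rangle=3\,|p-q|^2\operatorname{Re}(p+q)\ge0,$$

so $F$ is monotone. Up to an additive constant, its loss from the origin is

$$f(p)=\int_0^1\langle3s^2p^2,p\rangle\,ds=|p|^2\operatorname{Re}p.$$

Now $f(i)=0$ and $f(\frac14)=\frac1{64}$. The midpoint $\frac18+\frac i2$ has modulus greater than $\frac12$, so the loss there exceeds $\frac1{32}$. Hence $f$ is not quasi-convex. $\square$
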